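\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cw}{{\scriptstyle\mathcal{W}}}
\newcommand{\bcw}{\boldsymbol{\cw}}
\newcommand{\fil}{\mathfrak{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
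\DeclareMathOperator{\bvec}{bvec}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Steady-state performance of networks under subspace constraints: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nassif, Vlaski, and Sayed determined, to first order in the step-size, the steady-state mean-square error of a distributed stochastic gradient strategy for learning under subspace constraints. This paper gives a short, self-contained proof of their theorem, for real or complex data, for non-Hermitian combination matrices, and with the same remainder. One moment bound and one scalar recursion yield the closed-form expression for the error. The series and Kronecker expressions then follow by applying this same result to a linear recursion driven by white noise. The argument needs no long-term error model, Jordan decomposition, eigenvalue perturbation, low-rank approximation, or Lyapunov equation.
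\end{abstract}

\section{Introduction}
The steady-state behavior of adaptive networks was first understood for \textit{consensus} problems, in which all agents look for the same vector~\cite{sayed,chen}. Nassif, Vlaski, and Sayed~\cite{partI,partII} extended this theory to \textit{multitask} networks, in which the agents look for different vectors that are tied together by a subspace constraint. In their setting, agent $k\in\{1,\ldots,N\}$ has a convex cost $J_k:\mathbb{C}^{M_k}\to\mathbb{R}$. With $\cw=\col\{w_1,\ldots,w_N\}$ and $M=\sum_kM_k$, the network seeks:
\begin{equation}
\label{eq:problem}
\cw^o=\col\{w_1^o,\ldots,w_N^o\}\triangleq\arg\min_{\cw\in\mathcal{R}(\cU)}\sum_{k=1}^NJ_k(w_k),
\end{equation}
where $\mathcal{R}(\cU)$ is the range of an $M\times P$ matrix $\cU$ of rank $P$. At every time $i\geq1$, each agent takes a noisy gradient step of size $\mu>0$ and combines the outcome with those in its neighborhood $\mathcal{N}_k$:
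\begin{equation}
\label{eq:strategy}
\left\lbrace
\begin{aligned}
\boldsymbol{\psi}_{k,i}&=\bw_{k,i-1}-\mu\nabla_{w_k^*}J_k(\bw_{k,i-1})+\mu\bs_{k,i}(\bw_{k,i-1}),\\
\bw_{k,i}&=\textstyle\sum_{\ell\in\mathcal{N}_k}A_{k\ell}\boldsymbol{\psi}_{\ell,i}.
\end{aligned}
\right.
\end{equation}
Here $\nabla_{w_k^*}$ is the Wirtinger gradient (the ordinary gradient for real data), $\bs_{k,i}(\cdot)$ is the gradient noise, and boldface marks random quantities. The combination matrix $\cA=[A_{k\ell}]$ has zero blocks between agents that are not neighbors, and it obeys:
\begin{equation}
\label{eq:A}
\cA\,\cU=\cU,\qquad\cU^*\cA=\cU^*,\qquad\rho(\cA-\mathcal{P}_{\cU})<1,
\end{equation}
with $\mathcal{P}_{\cU}$ the orthogonal projector onto $\mathcal{R}(\cU)$ and $\rho(\cdot)$ the spectral radius. Performance is measured by the mean-square deviation:
\begin{equation}
\label{eq:MSDdef}
\mathrm{MSD}\triangleq\mu\lim_{\mu\to0}\left(\limsup_{i\to\infty}\frac{1}{\mu N}\E\|\cw^o-\bcw_i\|^2\right),\qquad\bcw_i\triangleq\col\{\bw_{k,i}\}_{k=1}^N.
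\end{equation}

The main result of~\cite{partII}, its Theorem~2, gives a Kronecker expression and a series expression for the steady-state error, together with a closed form for the MSD. Its proof follows the method of~\cite{sayed}. Second-order~\cite{partI} and fourth-order stability are established one after the other in a Jordan basis of $\cA$. The error is then coupled to a linear long-term model, and both the coupling error and the mean of that model are bounded. Stability of the model comes from Gershgorin's theorem. Finally, the closed form is extracted from the Kronecker expression through a low-rank approximation and a Lyapunov equation.

We know of no other proof in this generality. The earlier analyses~\cite{sayed,chen} concern consensus. Wadehra, Nassif, and Vlaski~\cite{wadehra} state analogous formulas for a bias-corrected strategy, and they also appeal to a long-term model. Versini, Mangold, and Dieuleveut~\cite{versini} obtain first-order expansions from the stationary law of a Markov chain. They treat consensus with a symmetric combination matrix, strongly convex and four times differentiable costs, and i.i.d.\ co-coercive gradient approximations.

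In Section~\ref{sec:analysis} we prove the theorem in the opposite order to~\cite{partII}, starting from the closed form. There are three steps.
\begin{enumerate}
\item In the $L^4$ norm, the error is $O(\sqrt{\mu})$ and its component orthogonal to $\mathcal{R}(\cU)$ is $O(\mu)$. Squared $L^4$ norms can be handled like variances, so no preliminary second-order analysis is needed.
\item Along each eigenvector of the Hessian restricted to $\mathcal{R}(\cU)$, the mean-square error of the actual iterates obeys a scalar recursion. Adding the fixed points gives the closed form.
\item The series is the exact steady-state error of a linear recursion to which the first two steps also apply. It therefore agrees with the closed form, and no further estimate is required.
\end{enumerate}
No result of~\cite{partI,partII} is used. Section~\ref{sec:smooth} deals with a misprint in one hypothesis of~\cite{partII} and is not needed for the proof.

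The individual tools are known. Separating the error into components inside and outside the subspace is standard~\cite{sayed,chen,partI}, and it is done with orthogonal projectors in~\cite{wadehra,versini}. Inequality~\eqref{eq:L4} below is a crude form of the uniform smoothness inequality for martingales~\cite{rio,huang}, which has been applied to stochastic approximation in~\cite{durmus}; we verify it by an expansion like the one in~\cite[p.~523]{sayed}. Diagonalizing the Hessian is classical in stochastic approximation~\cite{fabian}. Our contribution is the way these tools are combined, and in particular the third step, which makes the perturbation analysis of~\cite{partII} unnecessary.

\section{Stochastic performance analysis}
\label{sec:analysis}
Real and complex data are treated together through the extended quantities of~\cite{partI,partII}, listed in Table~\ref{tab}. An extended network vector is the stack of the extended vectors of the agents, so that $\|\cw^e\|^2=h\|\cw\|^2$ and $(\cA\cw)^e=\cA^e\cw^e$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\bz\|_{L^p}\triangleq(\E\|\bz\|^p)^{1/p}$.

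\begin{table}[h]
\caption{Extended quantities. The bar is entrywise conjugation, and $\Pi$ is the permutation for which $\cw^e=\Pi\col\{\cw,\overline{\cw}\}$.}
\label{tab}
\centering
\begin{tabular}{c|c|c}
\hline\hline
Quantity&Real data&Complex data\\\hline
$h$&$1$&$2$\\
$w_k^e$&$w_k$&$\col\{w_k,\overline{w}_k\}$\\
$\cA^e$&$\cA$&$\Pi\diag\{\cA,\overline{\cA}\}\Pi^\top$\\
$\cU^e$&$\cU$&$\Pi\diag\{\cU,\overline{\cU}\}$\\\hline
\end{tabular}
\end{table}

\subsection{Modeling assumptions from~\cite{partII}}
Let $g_k(w_k)\triangleq(\nabla_{w_k^*}J_k(w_k))^e$. The Hessian of $J_k$ is the $hM_k\times hM_k$ Hermitian matrix $H_k(w_k)$ for which $g_k(w_k+\Delta)=g_k(w_k)+H_k(w_k)\Delta^e+o(\|\Delta\|)$. We set:
\begin{equation}
\cH(\cw)\triangleq\diag\{H_k(w_k)\}_{k=1}^N,\qquad\cH^o\triangleq\cH(\cw^o).
\end{equation}
The initial vector $\bcw_0$ is deterministic or has a finite fourth moment, and $\fil_i$ is the $\sigma$-field generated by $\bcw_0,\ldots,\bcw_i$. The assumptions are those of~\cite[Theorem~2]{partII} and keep their numbers. The two local conditions are imposed within some radius $r\in(0,1]$.

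\begin{assumption}{\emph{(Curvature of the costs).}}
\label{as:cost}
Each $J_k$ is twice differentiable. There are constants $\delta_k$ and $\nu>0$ such that, for all $\cw$:
\begin{equation}
0\leq H_k(w_k)\leq\frac{\delta_k}{h}I,\qquad(\cU^e)^*\cH(\cw)\,\cU^e\geq\frac{\nu}{h}I.
\end{equation}
\end{assumption}

\begin{assumption}{\emph{(Moments of the gradient noise).}}
\label{as:noise}
For $\fil_{i-1}$-measurable vectors $\bw_1,\ldots,\bw_N$:
\begin{align}
\E[\bs_{k,i}(\bw_k)\,|\,\fil_{i-1}]&=0,\label{eq:mean}\\
\E[\bs^e_{k,i}(\bw_k)\,\bs^e_{\ell,i}(\bw_\ell)^*\,|\,\fil_{i-1}]&=0,\qquad k\neq\ell,\label{eq:uncorr}\\
\E[\|\bs_{k,i}(\bw_k)\|^4\,|\,\fil_{i-1}]&\leq(\beta_{4,k}/h)^4\|\bw_k\|^4+\sigma_{s4,k}^4,\label{eq:fourth}
\end{align}
where $\beta_{4,k}$ and $\sigma_{s4,k}$ are nonnegative constants.
\end{assumption}

\begin{assumption}{\emph{(Orthonormal basis).}}
\label{as:U}
$\cU^*\cU=I_P$.
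\end{assumption}

\begin{assumption}{\emph{(Local smoothness of the Hessians).}}
\label{as:hess}
There is a constant $\kappa_d$ such that $\|H_k(w_k)-H_k(w_k^o)\|\leq\kappa_d\|w_k-w_k^o\|$ whenever $\|w_k-w_k^o\|\leq r$.
\end{assumption}
\noindent This is the form in which the assumption is used in~\cite[Appendix~A]{partII}. It is displayed in~\cite[eq.~(31)]{partII} with gradients in place of Hessians; see Section~\ref{sec:smooth}.

\begin{assumption}{\emph{(Local smoothness of the noise covariances).}}
\label{as:cov}
Let $R_{k,i}(\bw)\triangleq\E[\bs^e_{k,i}(\bw)\,\bs^e_{k,i}(\bw)^*\,|\,\fil_{i-1}]$ for $\fil_{i-1}$-measurable $\bw$. As $i\to\infty$, $R_{k,i}(w_k^o)$ tends (almost surely or in probability) to a constant matrix $R_k^o$. Moreover, for some $\gamma\in(0,4]$:
\begin{equation}
\label{eq:holder}
\|R_{k,i}(\bw)-R_{k,i}(w_k^o)\|\leq\kappa_d\|\bw-w_k^o\|^\gamma\qquad\text{whenever }\|\bw-w_k^o\|\leq r.
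\end{equation}
\end{assumption}
\noindent We put $\cS\triangleq\diag\{R_1^o,\ldots,R_N^o\}$ and $\gamma_m\triangleq\frac12\min\{1,\gamma\}$.

\subsection{A class of error recursions}
We abbreviate $A\triangleq\cA^e$, $U\triangleq\cU^e$, $Q\triangleq I-UU^*$, and $\alpha\triangleq\nu/h$. By Table~\ref{tab}, conditions~\eqref{eq:A} and Assumption~\ref{as:U} carry over to the extended matrices:
\begin{equation}
\label{eq:Ae}
U^*U=I,\qquad AU=U,\qquad U^*A=U^*,\qquad\rho(A-UU^*)<1.
\end{equation}
Our estimates will be applied to more than one process. We therefore state them for any recursion in $\mathbb{C}^{hM}$ of the form:
\begin{equation}
\label{eq:rec}
\boxed{\bx_i=A\left(\bx_{i-1}-\mu\bH_{i-1}\bx_{i-1}-\mu\bs_i+\mu b\right)}
\end{equation}
where $\|\bx_0\|_{L^4}<\infty$, the vector $b$ is constant, and $\bx_i$ and $\bH_i$ are adapted to a filtration $\fil_i$. Given a constant $K$, consider the following conditions:
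\begin{itemize}
\item[(C1)] $U^*b=0$ and $\|b\|\leq K$. The matrices $\bH_i$ are Hermitian, with $\|\bH_i\|\leq K$ and $U^*\bH_iU\geq\alpha I$.
\item[(C2)] $\E[\bs_i\,|\,\fil_{i-1}]=0$ and $\|\bs_i\|_{L^4}\leq K(1+\|\bx_{i-1}\|_{L^4})$.
\item[(C3)] $\|(\bH_i-\cH^o)\bx_i\|\leq K\|\bx_i\|^2$.
\item[(C4)] $\|\E\bs_i\bs_i^*-\cS\|\leq K\big(\|\bx_{i-1}\|_{L^4}^{2\gamma_m}+\|\bx_{i-1}\|_{L^4}^2\big)+\epsilon_i$, where $\epsilon_i\to0$ as $i\to\infty$.
\end{itemize}
The letter $C$ denotes a constant that may change from line to line. These constants, those implied by $O(\cdot)$, and the threshold meant by ``small $\mu$'' depend only on $K$ and on the problem data. They do not depend on $\mu$, $i$, or $\bx_0$.

\begin{lemma}{\emph{(Network error recursion).}}
\label{lem:network}
Under~\eqref{eq:A} and Assumptions~\ref{as:cost}--\ref{as:cov}, the error $\bx_i=(\cw^o-\bcw_i)^e$ follows a recursion~\eqref{eq:rec} that satisfies \emph{(C1)--(C4)}, with $K$ independent of $\mu$.
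\end{lemma}
\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

\begin{lemma}{\emph{(Moment bounds).}}
\label{lem:moments}
If recursion~\eqref{eq:rec} satisfies \emph{(C1)} and \emph{(C2)}, then for small $\mu$:
\begin{equation}
\limsup_{i\to\infty}\|\bx_i\|_{L^4}\leq C\sqrt{\mu},\qquad\limsup_{i\to\infty}\|Q\bx_i\|_{L^4}\leq C\mu.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

\subsection{Mean-square-error performance}
To first order in $\mu$, all recursions in the class have the same steady-state error. Its coefficient is:
\begin{equation}
\tau\triangleq\frac12\Tr\left((U^*\cH^oU)^{-1}\,U^*\cS U\right).
\end{equation}

\begin{lemma}{\emph{(Closed form).}}
\label{lem:closed}
If recursion~\eqref{eq:rec} satisfies \emph{(C1)--(C4)}, then for small $\mu$:
\begin{equation}
\label{eq:closed}
\limsup_{i\to\infty}\big|\,\E\|\bx_i\|^2-\mu\tau\,\big|\leq C\mu^{1+\gamma_m}.
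\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

Applying Lemma~\ref{lem:closed} once to the network and once to a linear recursion gives~\cite[Theorem~2]{partII}. The statement involves the matrices:
\begin{equation}
\cB\triangleq\cA^e(I-\mu\cH^o),\qquad\cY\triangleq\mu^2\cA^e\cS(\cA^e)^*,\qquad\cF\triangleq\cB^\top\otimes_b\cB^*.
\end{equation}
The block Kronecker product $\otimes_b$ and the block vectorization $\bvec$ are the ordinary operations with their entries reordered block by block~\cite{koning,sayed}. We need only the two identities that they inherit, whatever the partition:
\begin{equation}
\label{eq:bvec}
\bvec(XYZ)=(Z^\top\otimes_bX)\bvec(Y),\qquad\Tr(XY)=(\bvec(Y^\top))^\top\bvec(X).
\end{equation}

\begin{theorem}{\emph{(Mean-square-error performance~\cite{partII}).}}
\label{thm:main}
Let the network run~\eqref{eq:strategy} with a matrix $\cA$ satisfying~\eqref{eq:A}, and let Assumptions~\ref{as:cost}--\ref{as:cov} hold. For small $\mu$, the matrices $\cB$ and $\cF$ have spectral radius less than one, and:
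\begin{align}
\limsup_{i\to\infty}\frac{1}{hN}\E\|(\cw^o-\bcw_i)^e\|^2
&=\frac{1}{hN}(\bvec(\cY^\top))^\top(I-\cF)^{-1}\bvec(I_{hM})+O(\mu^{1+\gamma_m})\label{eq:kron}\\
&=\frac{1}{hN}\Tr\left(\sum_{n=0}^\infty\cB^n\cY(\cB^*)^n\right)+O(\mu^{1+\gamma_m}).\label{eq:series}
\end{align}
In addition:
\begin{equation}
\label{eq:MSD}
\mathrm{MSD}=\frac{\mu}{2hN}\Tr\left(\left((\cU^e)^*\cH^o\cU^e\right)^{-1}(\cU^e)^*\cS\,\cU^e\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since~\eqref{eq:closed} is two-sided, the theorem also holds with $\liminf$ in place of $\limsup$. Expression~\eqref{eq:MSD} does not involve $\cA$, and the choice $\cA=\mathcal{P}_{\cU}$ is the centralized projected gradient method. We thus recover the conclusion of~\cite{partII} that the distributed and centralized strategies have the same MSD.

\section{Reading the smoothness condition}
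\label{sec:smooth}
Taken literally, \cite[eq.~(31)]{partII} asks only that the gradients be Lipschitz at $w_k^o$, which already follows from Assumption~\ref{as:cost}. The next statement shows that our argument still gives the MSD under this reading, and that the remainder in~\eqref{eq:kron}--\eqref{eq:series} would be false under it. This confirms that the Hessian form is the intended one, as in~\cite[Assumption~3]{wadehra}.

\begin{proposition}{\emph{(Costs without Hessian smoothness).}}
\label{prop:literal}
If Assumption~\ref{as:hess} is dropped, then~\eqref{eq:MSD} still holds, and~\eqref{eq:kron}--\eqref{eq:series} hold with remainder $o(\mu)$. This remainder need not be $O(\mu^{1+\gamma_m})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:literal}.
\end{proof}

\section{Conclusion}
We derived the performance theorem of~\cite{partII} from one moment bound and one scalar recursion. The combination matrix enters only through the relations~\eqref{eq:Ae}: it leaves the error inside the subspace untouched and contracts the rest. Because the resulting estimate covers the linear recursion as well as the network, the series and Kronecker expressions need no analysis of their own.

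\appendices

\section{Proof of Lemma~\ref{lem:network}}
\label{app:network}
Define:
\[
\bH_i\triangleq\int_0^1\cH\big(\cw^o+t(\bcw_i-\cw^o)\big)\,dt,\qquad b\triangleq\col\{g_k(w_k^o)\},\qquad\bs_i\triangleq\col\{\bs^e_{k,i}(\bw_{k,i-1})\}.
\]
Then $\col\{g_k(\bw_{k,i})\}=b-\bH_i\bx_i$. Subtracting~\eqref{eq:strategy} from $\cw^o=\cA\cw^o$ gives~\eqref{eq:rec}.

The equation $U^*b=0$ is the optimality condition for~\eqref{eq:problem}, and the bounds on $\bH_i$ in (C1) follow by averaging those of Assumption~\ref{as:cost}. Condition (C2) follows from~\eqref{eq:mean}, \eqref{eq:fourth}, and $\|\bw_{k,i-1}\|\leq\|w_k^o\|+\|\bx_{i-1}\|$.

If $\|\bx_i\|\leq r$, Assumption~\ref{as:hess} gives $\|\bH_i-\cH^o\|\leq\kappa_d\|\bx_i\|$. Otherwise $\|\bH_i-\cH^o\|\leq C\leq(C/r)\|\bx_i\|$. This proves (C3).

By~\eqref{eq:uncorr}, $\E\bs_i\bs_i^*=\diag\{\E R_{k,i}(\bw_{k,i-1})\}$. By~\eqref{eq:fourth} and Jensen's inequality, $\|R_{k,i}(\bw)\|\leq C(1+\|\bw\|^2)$. Using this bound when $\|\bx_{i-1}\|>r$, and~\eqref{eq:holder} with $2\gamma_m\leq\gamma$ when $\|\bx_{i-1}\|\leq r\leq1$, we obtain:
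\[
\|R_{k,i}(\bw_{k,i-1})-R_{k,i}(w_k^o)\|\leq C\left(\|\bx_{i-1}\|^{2\gamma_m}+\|\bx_{i-1}\|^2\right).
\]
Take expectations and use $\E\|\bz\|^p\leq\|\bz\|_{L^4}^p$ for $0<p\leq4$. This gives (C4) with $\epsilon_i=\max_k\|\E R_{k,i}(w_k^o)-R_k^o\|$, which tends to zero by bounded convergence.

\section{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}
If $\ba,\bz\in L^4$, the vector $\ba$ is $\fil_{i-1}$-measurable, and $\E[\bz\,|\,\fil_{i-1}]=0$, then:
\begin{equation}
\label{eq:L4}
\|\ba+\bz\|_{L^4}^2\leq\|\ba\|_{L^4}^2+5\|\bz\|_{L^4}^2.
\end{equation}
Indeed, $\|\ba+\bz\|^2=\|\ba\|^2+\boldsymbol{d}$ with $\boldsymbol{d}=2\,\mathrm{Re}(\ba^*\bz)+\|\bz\|^2$. We have $\E(\|\ba\|^2\boldsymbol{d})=\E(\|\ba\|^2\|\bz\|^2)$ and $\boldsymbol{d}^2\leq8\|\ba\|^2\|\bz\|^2+2\|\bz\|^4$. Hence, by the Cauchy--Schwarz inequality:
\[
\E\|\ba+\bz\|^4\leq\E\|\ba\|^4+10\,\E(\|\ba\|^2\|\bz\|^2)+2\,\E\|\bz\|^4\leq\left(\|\ba\|_{L^4}^2+5\|\bz\|_{L^4}^2\right)^2.
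\]

Let $T\triangleq A-UU^*$, so that $QA=T=TQ$ by~\eqref{eq:Ae}. Multiplying~\eqref{eq:rec} by $U^*$ and by $Q$ gives:
\begin{align}
U^*\bx_i&=(I-\mu U^*\bH_{i-1}U)\,U^*\bx_{i-1}-\mu U^*\bH_{i-1}Q\bx_{i-1}-\mu U^*\bs_i,\label{eq:in}\\
Q\bx_i&=TQ\bx_{i-1}-\mu T(\bH_{i-1}\bx_{i-1}+\bs_i-b).\label{eq:out}
\end{align}
Fix $\theta\in(\rho(T),1)$. The norm $|z|_T\triangleq\sum_{n\geq0}\theta^{-n}\|T^nz\|$ satisfies $\|z\|\leq|z|_T\leq C\|z\|$ and $|Tz|_T\leq\theta|z|_T$. Set:
\[
p_i\triangleq\|U^*\bx_i\|_{L^4},\qquad q_i\triangleq\left(\E|Q\bx_i|_T^4\right)^{1/4},\qquad v_i\triangleq p_i^2+q_i^2.
\]
These numbers are finite by induction on $i$, and $\|\bx_i\|_{L^4}\leq p_i+q_i\leq\sqrt{2v_i}$.

For $\mu K<1$, condition (C1) gives $\|I-\mu U^*\bH_{i-1}U\|\leq1-\mu\alpha$. Apply~\eqref{eq:L4} to~\eqref{eq:in} with $\bz=-\mu U^*\bs_i$, and the triangle inequality to~\eqref{eq:out}. By (C1) and (C2):
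\[
p_i^2\leq\big((1-\mu\alpha)p_{i-1}+\mu Kq_{i-1}\big)^2+C\mu^2(1+v_{i-1}),\qquad q_i\leq\theta q_{i-1}+C\mu\sqrt{1+v_{i-1}}.
\]
By convexity, $(ty+z)^2\leq ty^2+z^2/(1-t)$ for $0<t<1$. With $t=1-\mu\alpha$ and $t=\theta$, respectively, this yields:
\begin{align}
p_i^2&\leq(1-\mu\alpha)p_{i-1}^2+C\mu q_{i-1}^2+C\mu^2(1+v_{i-1}),\label{eq:p}\\
q_i^2&\leq\theta q_{i-1}^2+C\mu^2(1+v_{i-1}).\label{eq:q}
\end{align}
Take $\mu$ so small that $\theta+C\mu\leq1-\mu\alpha$ and $2C\mu\leq\alpha/2$. Adding~\eqref{eq:p} and~\eqref{eq:q} gives:
\[
v_i\leq(1-\mu\alpha/2)\,v_{i-1}+2C\mu^2,
\]
so $\limsup_iv_i=O(\mu)$. Inserting this into~\eqref{eq:q} gives $\limsup_iq_i^2=O(\mu^2)$. Both bounds of the lemma follow.

\section{Proof of Lemma~\ref{lem:closed}}
\label{app:closed}
Let $e$ be a unit eigenvector of $U^*\cH^oU$, with eigenvalue $\lambda\geq\alpha$, and let $u\triangleq Ue$. Then $u^*A=u^*$, $u^*b=0$, and $u^*\cH^o=\lambda u^*+u^*\cH^oQ$. By~\eqref{eq:rec}, the scalar $\bxi_i\triangleq u^*\bx_i$ satisfies:
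\begin{equation}
\label{eq:scalar}
\bxi_i=(1-\mu\lambda)\bxi_{i-1}-\mu\bc_{i-1}-\mu u^*\bs_i,\qquad\bc_i\triangleq u^*\cH^oQ\bx_i+u^*(\bH_i-\cH^o)\bx_i.
\end{equation}
By (C3), $\|\bc_i\|_{L^2}\leq C\|Q\bx_i\|_{L^4}+K\|\bx_i\|_{L^4}^2$. Lemma~\ref{lem:moments} and (C4) therefore give, for each small $\mu$ and all large $i$:
\[
\|\bxi_i\|_{L^2}=O(\sqrt{\mu}),\qquad\|\bc_i\|_{L^2}=O(\mu),\qquad\E|u^*\bs_i|^2=u^*\cS u+O(\mu^{\gamma_m}).
\]
By (C2), the noise term in~\eqref{eq:scalar} is orthogonal to the other two terms. Hence:
\begin{align}
\E|\bxi_i|^2&=\E\big|(1-\mu\lambda)\bxi_{i-1}-\mu\bc_{i-1}\big|^2+\mu^2\,\E|u^*\bs_i|^2\notag\\
&=(1-2\mu\lambda)\,\E|\bxi_{i-1}|^2+\mu^2u^*\cS u+O(\mu^{2+\gamma_m}).\label{eq:var}
\end{align}
The terms absorbed from the square are $\mu^2\lambda^2\E|\bxi_{i-1}|^2=O(\mu^3)$, $\mu^2\E|\bc_{i-1}|^2=O(\mu^4)$, and a cross term of size at most $2\mu\|\bxi_{i-1}\|_{L^2}\|\bc_{i-1}\|_{L^2}=O(\mu^{5/2})$; recall that $\gamma_m\leq1/2$.

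By~\eqref{eq:var}, the difference $d_i\triangleq\E|\bxi_i|^2-\mu\,u^*\cS u/(2\lambda)$ satisfies $|d_i|\leq(1-2\mu\lambda)|d_{i-1}|+C\mu^{2+\gamma_m}$ for large $i$. Thus:
\begin{equation}
\label{eq:mode}
\limsup_{i\to\infty}\left|\E|u^*\bx_i|^2-\mu\frac{u^*\cS u}{2\lambda}\right|\leq C\mu^{1+\gamma_m}.
\end{equation}
Now let $e$ run through an orthonormal eigenbasis of $U^*\cH^oU$. The terms $\E|u^*\bx_i|^2$ add up to $\E\|U^*\bx_i\|^2$, and the terms $u^*\cS u/(2\lambda)$ add up to $\tau$. Finally, $\E\|\bx_i\|^2=\E\|U^*\bx_i\|^2+\E\|Q\bx_i\|^2$, and the last term is $O(\mu^2)$ for large $i$ by Lemma~\ref{lem:moments}. This proves~\eqref{eq:closed}.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Lemmas~\ref{lem:network} and~\ref{lem:closed} give:
\begin{equation}
\label{eq:first}
\limsup_{i\to\infty}\E\|(\cw^o-\bcw_i)^e\|^2=\mu\tau+O(\mu^{1+\gamma_m}).
\end{equation}
Dividing by $\mu hN$ and letting $\mu\to0$ proves~\eqref{eq:MSD}.

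Next, take $\bH_i=\cH^o$ and $b=0$ in~\eqref{eq:rec}. Conditions (C1) and (C3) hold, and the recursion becomes:
\begin{equation}
\label{eq:linear}
\bx_i=\cB\bx_{i-1}-\mu A\bs_i.
\end{equation}
With $\bs_i=0$ and $\bx_0=z$, Lemma~\ref{lem:moments} gives $\limsup_i\|\cB^iz\|\leq C\sqrt{\mu}$ for every $z$, with $C$ independent of $z$. Scaling $z$ shows that this limit is zero, so $\rho(\cB)<1$.

Now run~\eqref{eq:linear} from $\bx_0=0$ with $\bs_i=\cS^{1/2}\bz_i$, where the $\bz_i$ are independent standard real Gaussian vectors. Then (C2) and (C4) hold for the natural filtration, and $\E\bx_i\bx_i^*=\sum_{n=0}^{i-1}\cB^n\cY(\cB^*)^n$. Lemma~\ref{lem:closed} therefore gives:
\begin{equation}
\label{eq:second}
\Tr\left(\sum_{n=0}^\infty\cB^n\cY(\cB^*)^n\right)=\mu\tau+O(\mu^{1+\gamma_m}).
\end{equation}
Comparing~\eqref{eq:first} with~\eqref{eq:second} proves~\eqref{eq:series}.

By~\eqref{eq:bvec}, $\cF^n\bvec(X)=\bvec((\cB^*)^nX\cB^n)$, which tends to zero for every $X$. Hence $\rho(\cF)<1$ and $(I-\cF)^{-1}=\sum_{n\geq0}\cF^n$. Since $(\bvec(\cY^\top))^\top\cF^n\bvec(I)=\Tr(\cB^n\cY(\cB^*)^n)$, the leading terms in~\eqref{eq:kron} and~\eqref{eq:series} are equal.

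\section{Proof of Proposition~\ref{prop:literal}}
\label{app:literal}
Assumption~\ref{as:hess} was used only to obtain (C3) for the network. Fix $\eta\in(0,1)$. The gradients are differentiable at $\cw^o$, the Hessians are bounded, and $\bH_i\bx_i=b-\col\{g_k(\bw_{k,i})\}$. Consequently:
\[
\|(\bH_i-\cH^o)\bx_i\|\leq\eta\|\bx_i\|+C_\eta\|\bx_i\|^2,
\]
where $C_\eta$ denotes a constant that may depend on $\eta$. In Appendix~\ref{app:closed} we then have $\|\bc_i\|_{L^2}\leq C\eta\sqrt{\mu}+C_\eta\mu$. The error in~\eqref{eq:var} is at most $C\eta\mu^2+C_\eta\mu^{2+\gamma_m}$, and the right-hand side of~\eqref{eq:closed} becomes $C\eta\mu+C_\eta\mu^{1+\gamma_m}$. As $\eta$ is arbitrary, \eqref{eq:closed} holds with $o(\mu)$. Relation~\eqref{eq:second} is unaffected, and the first claim follows.

For the second claim, take one agent with real scalar data, $\cA=\cU=1$, and independent noises equal to $\pm1$ with equal probability. Let $J'(0)=0$ and $J''(w)=1+\min\{1,|w|^{1/2}\}$. Then $w^o=0$, all assumptions except Assumption~\ref{as:hess} hold with $\gamma=1$, and $\tau=1/2$. The series in~\eqref{eq:series} equals $\mu/(2-\mu)\geq\mu/2$. For all $w$:
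\[
|J'(w)|\leq2|w|,\qquad wJ'(w)\geq w^2+\tfrac23|w|^{5/2}-w^4.
\]
For small $\mu$ and large $i$, Lemma~\ref{lem:moments} gives $\E\bw_i^4\leq C\mu^2$. The first part gives $\E\bw_i^2\geq\mu/4$, so $\E|\bw_i|^{5/2}\geq(\mu/4)^{5/4}$ by Jensen's inequality. Therefore:
\[
\E\bw_i^2=\E\big(\bw_{i-1}-\mu J'(\bw_{i-1})\big)^2+\mu^2\leq(1-2\mu)\,\E\bw_{i-1}^2+\mu^2-\tfrac43\mu(\mu/4)^{5/4}+C\mu^3.
\]
It follows that $\limsup_i\E\bw_i^2\leq\mu/2-\frac23(\mu/4)^{5/4}+C\mu^2$. The gap to the series is thus not $O(\mu^{3/2})$.

\end{document}
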